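\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\pd}[2]{\frac{\partial #1}{\partial #2}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{\LARGE\bf A Short Proof of Local Robustness Satisfaction for\\
Gradient-Based STL Control of Unicycle-Type Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Varnai and Dimarogonas that two gradient-based control laws make a unicycle-type system obey, locally in time, a robustness specification and an auxiliary one. The hypotheses are those used in the original proof: the second input acts on the auxiliary measure where it is needed, that measure is continuously differentiable, the gains dominate drift and noise on the boundary, and the feedback is locally Lipschitz. No invariance theorem is invoked. We add to the closed loop an explicit correction that vanishes wherever the specifications hold, and one differentiation shows that it is never applied. Only Peano's existence theorem and Lipschitz uniqueness are quoted. If the second control law is merely continuous, the argument still yields one solution that obeys both specifications, and an example shows that other solutions may not.
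\end{abstract}

\section{Introduction}

This work concerns the guarantees behind inexpensive feedback laws for signal temporal logic (STL) tasks \cite{maler}. Many such tasks can be reduced to keeping a robustness measure above a prescribed curve \cite{lindemann}. Varnai and Dimarogonas \cite{vd} do so by steering along the gradient of the measure. For a unicycle, the first input loses its effect at certain headings, so they use the second input to enforce an auxiliary specification that excludes these headings. Their main result \cite[Theorem~3]{vd} is that the two laws locally enforce both specifications.

The gains are constrained only on the boundary of the admissible set, and only by non-strict inequalities. The difficulty is to pass from these inequalities to a statement about trajectories. In \cite{vd}, this step is delegated to Nagumo's theorem, once for each specification. Nagumo's own proof passes to the limit in a family of approximate solutions \cite{nagumo}. For Lipschitz systems, two shorter routes are in use. One adds a small inward drift, proves invariance for each perturbed system, and removes the drift by continuous dependence; see \cite[Section~4.2.1]{blanchini} and, recently, \cite{cohen}. The other applies Gr\"onwall's inequality to the distance from the set \cite{redheffer,alaoui}. It uses nearest points and their normals, and it needs a further step to identify the tangent cone from the constraint gradients. Comparison arguments \cite{konda} avoid this geometry, but they require a differential inequality away from the boundary, which is not among the hypotheses here.

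The contribution of this paper is a proof that needs none of these steps. We replace the small inward drift by a state-dependent one, given by a formula, which is zero on the admissible set and is large enough outside it to stop the squared violation from growing. A solution of the modified system therefore stays in the set, where it solves the original system. There is no perturbation left to remove, and both specifications are treated at once. The proof covers the boundary and gain conditions of \cite{vd}, including the cases of equality. As in the original proof, the auxiliary measure must be continuously differentiable. The Lipschitz condition on the feedback is needed only to pass from one solution to every solution.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:framework} presents the correction and applies it to a single specification, which recovers \cite[Theorem~1]{vd}. Section~\ref{sec:unicycle} proves the main theorem, and Section~\ref{sec:conclusions} concludes.

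\section{Preliminaries}\label{sec:prelim}

\subsection{Robustness specifications}

A non-temporal STL formula $\psi$ has a robustness measure $\rho:\R^n\to\R$, whose sign tells whether a state satisfies $\psi$. As in \cite{lindemann,vd}, a temporal task built on $\psi$ is encoded by a curve $\gamma$, designed so that the task is fulfilled if the \emph{specification} $\rho(x(t))\ge\gamma(t)$ holds for all $t\ge0$. Nothing else about STL is used below.

\subsection{System description}

The dynamics are
\begin{equation}\label{eq:system}
\dot x=f(x)+g(x)u+w(t),\qquad x\in\R^n,\ u\in\R^m .
\end{equation}

\begin{assumption}[General assumptions]\label{as:general}
(i) The maps $f$, $g$, $\rho$ and $\partial\rho/\partial x$ are locally Lipschitz. (ii) The noise $w$ is piecewise continuous, with values in a bounded set $\mathcal B$. (iii) The curve $\gamma$ and a second curve $\Gamma>\gamma$ are of class $C^1$.
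\end{assumption}

Solutions are continuous and piecewise $C^1$. We take $\mathcal B$ closed and $w$ right-continuous, which changes neither the solutions nor the suprema over $\mathcal B$ below. Thus $w$ is continuous on some interval $[\tau,\tau+r]$ for each $\tau$. Lipschitz constants in $x$ are understood to be locally uniform in $t$. Norms are Euclidean, and $a^-:=\max\{-a,0\}$. A \emph{cylinder} at $(x_0,\tau)$ is a set
\[
\{(x,t):\|x-x_0\|\le r,\ \tau\le t\le\tau+r\},\qquad r>0 .
\]
The following classical facts are the only results we quote.

\begin{lemma}[Existence and uniqueness, {\cite[Chapter~II]{hartman}}]\label{lem:ode}
Let $\Phi$ be continuous on a cylinder at $(x_0,\tau)$. Then $\dot x=\Phi(x,t)$, $x(\tau)=x_0$, has a $C^1$ solution on some interval $[\tau,\tau+\delta]$, $\delta>0$. If $\Phi$ is also Lipschitz in $x$, any two solutions agree on some such interval.
\end{lemma}

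\section{A framework for local satisfaction}\label{sec:framework}

We use two notions from \cite{vd}.

\begin{definition}[Region of interest]
At time $t$, this is the set $\mathcal X(t):=\{x:\gamma(t)\le\rho(x)\le\Gamma(t)\}$.
\end{definition}

\begin{definition}[Local robustness satisfaction]
A feedback \emph{locally satisfies} a collection of specifications in $\mathcal D\subseteq\R^n$ if, whenever they hold at time $\tau$ at a state $x_0\in\mathcal D$, the closed loop has a solution with $x(\tau)=x_0$, and every such solution obeys them on some interval $[\tau,\tau+\delta]$, $\delta>0$.
\end{definition}

\subsection{A correction that is never applied}

\begin{lemma}\label{lem:key}
On a cylinder at $(x_0,\tau)$, let $\Phi$ be continuous and let $h_1,\dots,h_k$ be real $C^1$ functions. Put
\[
d_i:=\pd{h_i}{t}+\pd{h_i}{x}\Phi,\qquad S:=\{h_1\ge0,\dots,h_k\ge0\}.
\]
Suppose that $(x_0,\tau)\in S$ and that
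\begin{itemize}
\item[(i)] $d_i\ge0$ at each point of $S$ where $h_i=0$;
\item[(ii)] some $e\in\R^n$ satisfies $\pd{h_i}{x}(x_0,\tau)\,e>0$ for all $i$ with $h_i(x_0,\tau)=0$.
\end{itemize}
Then $\dot x=\Phi(x,t)$, $x(\tau)=x_0$, has a solution on some $[\tau,\tau+\delta]$, $\delta>0$, whose graph lies in $S$.
\end{lemma}

\begin{proof}
Each $h_i$ that is positive at $(x_0,\tau)$ is positive on a smaller cylinder and can be discarded. After shrinking again and scaling $e$, the others satisfy $\pd{h_i}{x}e\ge1$ throughout. Define
\begin{equation}\label{eq:lambda}
\lambda:=\frac{\sum_i h_i^-\,d_i^-}{\sum_i h_i^-}\ \text{ off }S,
\qquad \lambda:=0\ \text{ on }S .
\end{equation}
This function is continuous off the closed set $S$. Near a point $z\in S$, only indices with $h_i(z)=0$ can have a nonzero weight $h_i^-$, so
\[
0\le\lambda\le\sum_{i:\,h_i(z)=0}d_i^- .
\]
The right side is continuous and vanishes at $z$ by (i). Hence $\lambda$ is continuous on the whole cylinder, and Lemma~\ref{lem:ode} gives a solution of
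\[
\dot x=\Phi(x,t)+\lambda(x,t)\,e,\qquad x(\tau)=x_0 .
\]
The map $a\mapsto\frac12(a^-)^2$ is $C^1$ with derivative $-a^-$. Along this solution, $V:=\frac12\sum_i(h_i^-)^2$ therefore satisfies
\begin{align*}
\dot V&=-\sum_i h_i^-\Big(d_i+\lambda\pd{h_i}{x}e\Big)\\
&\le\sum_i h_i^-d_i^--\lambda\sum_i h_i^-=0 .
\end{align*}
As $V(\tau)=0$ and $V\ge0$, we get $V\equiv0$. So the graph lies in $S$, where $\lambda=0$, and $\dot x=\Phi(x,t)$.
\end{proof}

\begin{remark}
The statement of Lemma~\ref{lem:key} is a known case of Nagumo's theorem \cite{nagumo,blanchini}, with (ii) a constraint qualification of Mangasarian--Fromovitz type. Several ingredients of the proof are also borrowed. The inward direction $e$ comes from the perturbation argument \cite{blanchini,cohen}. Altering an equation outside a set, and then showing that the alteration is inactive, is the truncation method for lower and upper solutions \cite{decoster}. This device and the squared negative part are both customary in positivity proofs, and $V$ plays the role of the distance in \cite{redheffer}. For $k=1$, the correction resembles a barrier function safety filter \cite{ames} that is switched on only outside $S$. What we add, and have not seen elsewhere, is the weighted mean \eqref{eq:lambda}. It is continuous at the corners of $S$ and cancels the unfavorable terms of $\dot V$, so no projection or change of coordinates is needed.
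\end{remark}

\subsection{The general control law}

Given $\rho$, $\Gamma$ and a vector function $v(x)$, the law of \cite{vd} is
\begin{equation}\label{eq:law}
u(x,t)=\begin{cases}
0&\text{if }\rho(x)>\Gamma(t),\\[1mm]
\dfrac{\kappa(x,t)K}{\|v(x)\|^2+\Delta}\,v(x)&\text{otherwise.}
\end{cases}
\end{equation}
In every law of this form, $K\ge1$, $\Delta\ge0$, and $\kappa\ge0$ is continuous and vanishes where $\rho(x)=\Gamma(t)$. On the second branch, if $v\ne0$, then
\begin{equation}\label{eq:push}
(K-1)\|v\|^2\ge\Delta\quad\Longrightarrow\quad v\tp u\ge\kappa .
\end{equation}

\begin{lemma}\label{lem:regular}
Let $\rho$ and $v$ be continuous near $x_0$, and suppose that $\rho(x_0)>\Gamma(\tau)$ or $v(x_0)\ne0$. Then \eqref{eq:law} is defined and continuous near $(x_0,\tau)$. It is Lipschitz in $x$ near that point if $v$ and $\kappa$ are.
\end{lemma}

\begin{proof}
In the first case, $u=0$ nearby. In the second, each branch has the stated regularity, and both vanish where $\rho=\Gamma(t)$. This gives continuity. For the Lipschitz bound between states on different branches, split the segment joining them at a point where $\rho=\Gamma(t)$.
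\end{proof}

\begin{theorem}[{\cite[Theorem~1]{vd}}]\label{thm:single}
Let Assumption~\ref{as:general} hold, and let $v\tp:=\pd{\rho}{x}g$ be nonzero on every $\mathcal X(t)$. Let $\kappa$ be locally Lipschitz in $x$. Suppose that, wherever $\rho(x)=\gamma(t)$, we have $(K-1)\|v\|^2\ge\Delta$ and
\begin{equation}\label{eq:kappa}
\kappa\ge\dot\gamma-\pd{\rho}{x}f+\max_{w\in\mathcal B}\Big|\pd{\rho}{x}w\Big| .
\end{equation}
Then \eqref{eq:law} locally satisfies $\rho(x(t))\ge\gamma(t)$ in $\R^n$.
\end{theorem}

\begin{proof}
Let $h:=\rho-\gamma$ and $h(x_0,\tau)\ge0$. By Lemma~\ref{lem:regular}, $\Phi:=f+gu+w$ is continuous and Lipschitz in $x$ on a cylinder at $(x_0,\tau)$. Where $h=0$, \eqref{eq:push} and \eqref{eq:kappa} give $\pd{\rho}{x}(f+w)+v\tp u-\dot\gamma\ge0$. If $h(x_0,\tau)=0$, then $e:=g(x_0)v(x_0)$ has $\pd{h}{x}e=\|v\|^2>0$ there. Lemma~\ref{lem:key} gives a solution with $h\ge0$, which is locally unique by Lemma~\ref{lem:ode}.
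\end{proof}

\section{Application to unicycle-type dynamics}\label{sec:unicycle}

\subsection{Controller description}

We recall the construction of \cite{vd}. The system \eqref{eq:system} now has the block form
\begin{equation}\label{eq:unicycle}
\bmat{\dot x_1\\ \dot x_2}=\bmat{f_1(x_1)\\ f_2(x)}
+\bmat{g_{11}(x_2)&0\\ g_{21}(x)&g_{22}(x)}\bmat{u_1\\ u_2}+\bmat{w_1\\ w_2},
\end{equation}
and $\rho$ depends on $x_1$ alone. For a unicycle, $x_1$ is the position and $x_2$ the heading. Fix $v_{\min}>0$ and set
\[
v\tp:=\pd{\rho}{x_1}g_{11},\qquad \rho_a:=\|v\|-v_{\min}.
\]
The auxiliary, or \emph{augmented}, specification is $\rho_a(x(t))\ge\gamma_a(t)$. It comes with $C^1$ curves $0\le\gamma_a<\Gamma_a$, which are the constants $0$ and $\alpha$ in \cite{vd}, and with their region of interest $\mathcal X_a(t)$. Let
\begin{align*}
S&:=\{(x,t):\rho(x_1)\ge\gamma(t),\ \rho_a(x)\ge\gamma_a(t)\},\\
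\mathcal D&:=\{x:(x,t)\in S\text{ for some }t\}.
\end{align*}
Note that $\|v\|\ge v_{\min}$ on $\mathcal D$. Where $v\neq0$, the derivative of $\rho_a$ along \eqref{eq:unicycle} is $F+Gu_1+v_a\tp u_2$, with
\[
F(x,w):=\pd{\rho_a}{x}(f+w),\qquad \bmat{G&v_a\tp}:=\pd{\rho_a}{x}g .
\]

\begin{assumption}\label{as:aug}
The function $\rho_a$ is $C^1$ where $v\ne0$, and $v_a\ne0$ on $\mathcal D\cap\mathcal X_a(t)$ for every $t$.
\end{assumption}

The input $u_1$ is the law \eqref{eq:law} with data $(\rho,\Gamma,v,\kappa_1,K,\Delta)$, where $\kappa_1$ is locally Lipschitz in $x$. The input $u_2$ is the same law with data $(\rho_a,\Gamma_a,v_a,\kappa_a,K_a,\Delta_a)$. The coefficients satisfy
\begin{align}
\kappa_1&\ge\dot\gamma-\pd{\rho}{x_1}f_1+\max_{w\in\mathcal B}\Big|\pd{\rho}{x_1}w_1\Big|
&&\text{if }\rho=\gamma,\label{eq:k1}\\
\kappa_a&\ge\dot\gamma_a-Gu_1+\max_{w\in\mathcal B}|F(x,w)|
&&\text{if }\rho_a=\gamma_a.\label{eq:k2}
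\end{align}
The gains satisfy
\begin{equation}\label{eq:gains}
(K-1)v_{\min}^2\ge\Delta,\qquad (K_a-1)\|v_a\|^2\ge\Delta_a,
\end{equation}
the latter at the points of $S$ where $\rho_a=\gamma_a$. The choice $K=K_a=1$, $\Delta=\Delta_a=0$ always qualifies.

\subsection{Main result}

Part (b) of the following theorem is \cite[Theorem~3]{vd}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:general} and~\ref{as:aug} hold, and control \eqref{eq:unicycle} by the above laws $u_1,u_2$, subject to \eqref{eq:k1}--\eqref{eq:gains}.
\begin{itemize}
\item[(a)] From every $(x_0,\tau)\in S$ there is a solution that obeys both specifications on some $[\tau,\tau+\delta]$, $\delta>0$.
\item[(b)] If $u_2$ is Lipschitz in $x$ near each point of $S$, this solution is locally unique. Hence the two laws locally satisfy both specifications in $\mathcal D$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $v(x_0)\ne0$, and by Assumption~\ref{as:aug} either $\rho_a(x_0)>\Gamma_a(\tau)$ or $v_a(x_0)\ne0$. So Lemma~\ref{lem:regular} applies to both laws, and $\Phi:=f+gu+w$ is continuous on a cylinder at $(x_0,\tau)$ on which $v\ne0$. We check the hypotheses of Lemma~\ref{lem:key} for $h_1:=\rho-\gamma$ and $h_2:=\rho_a-\gamma_a$.

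At points of $S$, \eqref{eq:push} and \eqref{eq:k1}--\eqref{eq:gains} give
\begin{align*}
d_1&\ge\pd{\rho}{x_1}(f_1+w_1)+\kappa_1-\dot\gamma\ge0&&\text{if }h_1=0,\\
d_2&\ge F+Gu_1+\kappa_a-\dot\gamma_a\ge0&&\text{if }h_2=0,
\end{align*}
which is (i). For (ii), evaluate everything at $(x_0,\tau)$ and take $e:=g\bmat{v\\ Mv_a}$ with $M>0$. Then
\[
\pd{h_1}{x}e=\|v\|^2>0,\qquad \pd{h_2}{x}e=Gv+M\|v_a\|^2 .
\]
If $h_2(x_0,\tau)=0$, then $v_a\ne0$, and the second expression is positive for large $M$. Lemma~\ref{lem:key} now yields (a).

In case (b), $u_1$ is Lipschitz in $x$ near $(x_0,\tau)$ by Lemma~\ref{lem:regular}, and $u_2$ is so by hypothesis. The same then holds for $\Phi$, and Lemma~\ref{lem:ode} gives uniqueness.
\end{proof}

\begin{remark}
In \cite{vd}, \eqref{eq:k1} and \eqref{eq:k2} are written with upper bounds for the drift and noise terms, and the gains are chosen from lower bounds on $\|v\|$ and $\|v_a\|$. Those conditions imply ours. For a given initial point, we use the hypotheses only in a neighborhood of it.

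Two regularity conditions that we have spelled out are absent from the statement of \cite[Theorem~3]{vd} but are used in its proof. The first is that $\rho_a$ is $C^1$: its derivative defines $u_2$, and the version of Nagumo's theorem applied there asks for smoothness. The second is the Lipschitz condition on $u_2$, a hypothesis of \cite[Lemma~4]{vd} that is applied on a ball around the initial state. By Lemma~\ref{lem:regular}, it holds if $\kappa_a$ and $v_a$ are locally Lipschitz in $x$. Example~\ref{ex:sharp} shows that it cannot be omitted from (b).
\end{remark}

The passage to the STL task, as in \cite[Theorem~2]{vd}, is the usual continuation argument.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}(b), a solution starting in $S$ stays in $S$ for as long as it exists. If a maximal such solution starts at time $0$ and is bounded, it exists for all $t\ge0$ and fulfills the task encoded by $\gamma$.
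\end{corollary}

\begin{proof}
Since $S$ is closed, a solution that left $S$ would have a last time up to which it stays in $S$. This contradicts Theorem~\ref{thm:main}(b) at that time. If a bounded maximal solution ended at $T<\infty$, its graph would lie in a compact subset of $S$, on which $\Phi$ is bounded. It would then have a limit in $S$ at $T$, and Theorem~\ref{thm:main}(a) would extend it.
\end{proof}

\begin{example}[A continuous second law]\label{ex:sharp}
Take scalar states, no noise, and
\[
\dot x_1=1+x_2u_1,\qquad \dot x_2=-x_1+u_2 .
\]
Let $\rho=x_1$, $\gamma=-2$, $\Gamma=-1$, $v_{\min}=1$, $\gamma_a=0$ and $\Gamma_a=1$. Then $\rho_a=|x_2|-1$, and for $x_2\ne0$ we have $|F|=|x_1|$, $G=0$ and $|v_a|=1$. The continuous coefficients $\kappa_1=0$ and
\[
\kappa_a=\max\{0,1-\rho_a\}\cdot\max\Big\{0,\,|x_1|-\sqrt{2\rho_a^-}\Big\}
\]
satisfy \eqref{eq:k1} and \eqref{eq:k2}, and $\kappa_a=0$ where $\rho_a=1$. Start from $x(0)=(0,1)$. For $K_a=1$ and $\Delta_a=0$, the curve $x(t)=(t,1)$ is a solution of the kind promised by Theorem~\ref{thm:main}(a). However, $\kappa_a$ vanishes along $x(t)=(t,1-t^2/2)$, $0\le t\le1$. This curve is therefore a solution for every choice of the gains, and it has $\rho_a<0$ for $t>0$.
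\end{example}

\section{Conclusions}\label{sec:conclusions}

The local guarantees of \cite{vd}, for a single specification and for unicycle-type systems, were derived from Peano's theorem and Lipschitz uniqueness under the hypotheses of the original proofs. Nagumo's theorem was replaced by the correction \eqref{eq:lambda} and one differentiation. Since Lemma~\ref{lem:key} allows any finite number of $C^1$ constraints, other locally Lipschitz combinations of controllers can be certified by the same two checks: a sign condition on each face of the admissible set, and a common inward direction at the initial point.

\end{document}
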